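# Fresh Data or Repeated Data? Implicit Acceleration of SGD in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Streaming SGD, which draws a new sample at every step, is usually treated as the ideal that multi-pass SGD approximates. On high-dimensional least squares, both streaming and sampling with replacement need of order $d\kappa$ steps, where $\kappa$ is the averaged condition number. Momentum reduces this to $d\sqrt\kappa$. In this work, we show that the order of the data can replace momentum. We construct an order, independent of the data, under which SGD with batch size one and a constant stable learning rate converges on the time scale $d\kappa^{1/2+o(1)}$. The same order works for every covariance whose largest eigenvalue is at most a fixed multiple of the average and whose averaged condition number is at most $\kappa$. We also prove that no order improves the exponent $1/2$ at stable learning rates, even one chosen after seeing the inputs. Thus repeated data can be polynomially faster than unlimited fresh data, already for Gaussian linear regression.

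## 1 Introduction

Paquette, Paquette, Adlam and Pennington [1] asked whether the advantage of stochastic gradient descent (SGD) is statistical or algorithmic. For high-dimensional least squares with independently drawn indices, they found it to be algorithmic. The speed of SGD is governed by an averaged condition number, an effect they call *implicit conditioning*. Their implicit-conditioning ratio (ICR) compares this number with the square root of the classical condition number, which governs momentum gradient descent (M-GD). When the spectrum is bounded and ill-conditioned, SGD loses this comparison by a polynomial factor.

The same paper compares multi-pass SGD with streaming SGD after an equal number of steps. Following [2], the difference of their risks is called the *bootstrap risk*, and streaming serves as the idealized reference. A fuller account of the relation between the two is left open.

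Both comparisons raise the same question: is the averaged condition number a property of the SGD update, or only of the way the samples are drawn? The update remembers nothing except the iterate, and a repeated sample carries no new information. It is therefore natural to expect that no pattern of reuse does much better than fresh data.

We show that this expectation is false. A suitable pattern of reuse gives SGD the accelerated exponent.

### 1.1 Contributions

The paper establishes the following.

1. A data-independent order makes constant-step SGD converge on the time scale $d\kappa^{1/2+o(1)}$, with no assumption on gaps or on the shape of the bounded spectrum (Theorem 1).
2. The exponent $1/2$ is optimal over all orders and stable learning-rate schedules that do not depend on the labels (Theorem 2).
3. Streaming can be polynomially slower than reuse, so the bootstrap risk can be negative and almost as large as the streaming risk itself (Section 4).

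## 2 Preliminaries and background

**Problem setting.** Let $a_1,a_2,\dots\in\mathbb R^d$ be iid with covariance $\Sigma$, and let $b_i=a_i\cdot\beta$. Given an *order* $i_1,i_2,\dots$, SGD is
$$x_t=x_{t-1}-\gamma_t\,a_{i_t}(a_{i_t}\cdot x_{t-1}-b_{i_t}).\tag{1}$$
The population risk is $\mathcal R(x)=\frac12(x-\beta)^T\Sigma(x-\beta)$. Streaming is the order $i_t=t$. The multi-pass algorithm of [1] takes the $i_t$ iid uniform on $[n]$. We measure cost by the number of steps.

**Assumptions.** We use the unit row normalization of [1], together with the population version of its bound on the operator norm.

**Assumption 1.** We have $\operatorname{tr}\Sigma=1$ and $\frac1{\kappa d}I\preceq\Sigma\preceq\frac{C_0}{d}I$, where $C_0\ge2$ is fixed. In an eigenbasis of $\Sigma$, the coordinates of $\Sigma^{-1/2}a_i$ are either iid standard Gaussians or iid uniform signs.

The eigenbasis is arbitrary and unknown. Rows have length exactly one in the sign design and approximately one in the Gaussian design. A step on a unit row is non-expansive precisely when $\gamma_t\in[0,2]$, and we call these rates *stable*.

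**Independent sampling.** Under independent sampling the mean iterate follows gradient descent. This is the reason behind [1, Lemma 1], and it also limits the speed.

**Lemma 1.** *Consider the sign design with $\lambda_{\min}(\Sigma)=1/(\kappa d)$, and let $x_0-\beta$ be a corresponding eigenvector. For streaming, or for sampling with replacement from any number of samples, every deterministic stable schedule satisfies*
$$\mathbb E\,\mathcal R(x_T)\ge\Big(1-\frac{2T}{\kappa d}\Big)_+^2\,\mathcal R(x_0).$$

*Proof.* Normalize $e=x_0-\beta$ to length one. Let $\hat\Sigma$ be the sample covariance, or $\Sigma$ in the streaming case. Averaging over the sampling turns $x_T-\beta$ into $\prod_t(I-\gamma_t\hat\Sigma)e$. For $y\in[0,1]$ we have $\prod_t(1-\gamma_ty)\ge1-2Ty$. Hence $\mathbb E\,e\cdot(x_T-\beta)\ge1-2T/(\kappa d)$, and Jensen's inequality gives the claim. ∎

**Acceleration and data order.** Stochastic least-squares solvers reach accelerated rates when they carry a momentum variable [3, 4]. Full-batch gradient descent can be accelerated without momentum by taking steps far above its stability threshold [5, 6].

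The closest classical result is Young's theorem on over-relaxation [7]. It obtains a square-root speed-up from a relaxation parameter just below $2$, but it requires a consistently ordered matrix, a sparsity structure that dense random data lack. For general matrices, the bounds for reordered relaxation in [8] are linear in the condition number. Randomly ordered reflections, the case $\gamma=2$, are studied in [9].

Work on shuffling includes comparisons with independent sampling [10, 11] and the reversal of alternate epochs [12]. In linear regression, reuse improves the risk at a fixed *sample size* [13, 14]. Gains from reuse at a fixed *number of steps* have been reported for neural networks [15]. We know of no earlier result in which the order alone attains the accelerated exponent on dense high-dimensional data.

## 3 Main results

**Theorem 1 (Implicit acceleration).** *Fix $\varepsilon\in(0,\frac14)$. There is $\kappa_0=\kappa_0(\varepsilon,C_0)$ such that the following holds whenever $\kappa_0\le\kappa\le d^{1-2\varepsilon}$. There is a random order, independent of the data and with law depending only on $(d,\kappa,\varepsilon,C_0)$, for which SGD with the constant learning rate*
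$$\gamma=2-\xi,\qquad \xi=\kappa^{-(1+\varepsilon)/2},$$
*satisfies*
$$\mathbb E\big[\|x_T-\beta\|^2\,\mathbf 1_{\mathcal E_T}\big]\le2\exp\Big(-\frac{T}{d\,\kappa^{1/2+\varepsilon}}\Big)\|x_0-\beta\|^2$$
*for every design obeying Assumption 1 and all $\beta,x_0,T$.*

*Here $\mathcal E_T$ is the event that every row used so far has $|\|a_i\|^2-1|\le\xi/4$. It always holds in the sign design. In the Gaussian design it fails with probability at most $2T\exp(-cd^{\varepsilon})$.*

The proof is given in Appendices A–E.

### 3.1 How reuse accelerates

At $\gamma=2$, a step on a unit row is an affine reflection. A sequence of steps $w$ therefore acts as $x\mapsto Gx+Cb$ with $G$ orthogonal, and running $w$ backwards undoes it exactly. The matrix $C$ is the response to the labels. To first order, a weak direction of $\Sigma$ acts on the other coordinates as a small perturbation of the labels. So $\|C\|_F^2$ controls how much error leaves that direction.

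Running $w$ again on fresh samples doubles both the cost and $\|C\|_F^2$. Reuse can do better.

> **Doubling rule.** Run $w$, then a short sequence on new samples with linear part $Z$, then $w$ backwards. The response to the labels of $w$ becomes
> $$C'=G^T(Z-I)\,C.\tag{2}$$
> If $Z\approx-I$ on the range of $C$, the cost roughly doubles while $\|C\|_F^2$ roughly quadruples.

This is the principle of Grover's search [16], in the recursive form used in [17]. Applying it to SGD presents two difficulties.

First, we must produce $Z\approx-I$ on a subspace of dimension proportional to $d$ without looking at the data. A product of fresh reflections has positive mean and cannot do this. We show that nested commutators of sweeps simulate the Riccati equation $\dot W=WH'W-H'$, for a suitable covariance $H'$, and that this equation drives $W$ to $-I$. Generating motions by commutators is standard in control theory and quantum computing [18]. Here the number of sweeps must be independent of $d$, and their order independent of the rows.

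Second, without a spectral gap this subspace grows during the recursion. We rebuild $Z$ at each scale from the accelerated sequences of earlier scales. Each eigendirection causes a loss only for a limited number of scales, and the total loss is $\kappa^{o(1)}$.

### 3.2 The limit of implicit conditioning

**Theorem 2 (No order does better).** *Let $d$ be even. Take the sign design with half of the eigenvalues equal to $1/(\kappa d)$ and the others equal to $(2-1/\kappa)/d$. Let $x_0-\beta$ be uniform on the unit sphere and independent of the rows. Allow the order and the stable learning rates to depend arbitrarily on the rows. If $T\le d\sqrt\kappa/12$, then $\mathbb E\|x_T-\beta\|^2\ge1/8$.*

*Proof.* We use a trace-norm version of the hybrid argument of [19]. Let $P$ project on the weak eigenspace, so that $\|Pa_i\|=(2\kappa)^{-1/2}$. Put $a_i'=(I-P)a_i$. The contractions $I-\gamma_ta_ia_i^T$ and $I-\gamma_ta_i'a_i'^T$ differ by at most $4(2\kappa)^{-1/2}$ in trace norm, and the second fixes the range of $P$. By telescoping, the product $G$ of the first $T$ steps satisfies
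$$\operatorname{tr}(PG)\ge d/2-4T(2\kappa)^{-1/2}\ge d/4.$$
Cauchy–Schwarz gives $\|G\|_F^2\ge d/8$. ∎

Count $d$ steps as one epoch. Under Assumption 1, independent sampling needs of order $\kappa$ epochs, while M-GD on a dataset of size a large multiple of $d$ needs of order $\sqrt\kappa$. The ICR of [1] is therefore of order $\sqrt\kappa$. Theorems 1 and 2 show that, once the order may be chosen, the worst-case ratio over this class becomes $\kappa^{o(1)}$.

## 4 Streaming SGD

**Corollary 1 (Repeated data beat fresh data).** *In the setting of Lemma 1 and Theorem 1, let $T=\lfloor\kappa d/4\rfloor$. Streaming SGD with any deterministic stable schedule has $\mathbb E\,\mathcal R(x_T)\ge\mathcal R(x_0)/4$. The order of Theorem 1 has*
$$\mathbb E\,\mathcal R(x_T)\le2C_0\kappa\,e^{-\kappa^{1/2-\varepsilon}/5}\,\mathcal R(x_0).$$

*Proof.* Combine Lemma 1 and Theorem 1 with $\mathcal R(x)\le\frac{C_0}{2d}\|x-\beta\|^2$. ∎

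The two algorithms use the same update and the same number of steps, and the faster one sees fewer samples.

**Label noise.** Suppose each label carries independent centered noise of variance $\sigma^2$. On $\mathcal E_T$, the noise of a sample used $m$ times adds at most $C\sigma^2m^2$ to the mean squared error. The order of Theorem 1 consists of independent rounds, each with $\sum m^2\le Cd\kappa$ and each contracting the mean squared error by $1-4\kappa^{-\varepsilon/2}$ (Appendix E). Theorem 1 therefore holds with an additional term $C\sigma^2d\kappa^{1+\varepsilon}$.

## 5 Conclusion

Linear dependence on the averaged condition number is a feature of independent sampling. The SGD update itself supports the exponent $1/2$, and at stable learning rates it supports nothing smaller.

The result is an existence theorem. One step uses compactness, so $\kappa_0$ is not explicit, and we do not claim that the order is practical. The proof also needs $\lambda_{\max}(\Sigma)=O(1/d)$, which excludes summable power laws. Whether reuse gives a polynomial gain for those spectra remains open.

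---

# Supplementary material

The proof of Theorem 1 has five parts.

1. Appendix A collects estimates on the data and the algebra of reflections.
2. Appendix B turns a large label response into mixing between eigendirections.
3. Appendix C constructs the approximation of $-I$.
4. Appendix D carries out the recursion over scales.
5. Appendix E passes from exact reflections to the learning rate $2-\xi$.

We work in the eigenbasis of $\Sigma$ and call its coordinates *modes*. Constants $c,C>0$ depend only on $C_0$. Throughout, $d$ is large, $\kappa\le d$, and $\tau=\frac1d\operatorname{tr}$.

## A Data and words

Let $u=a/\|a\|$, and write $u^{(j)}$ for its $j$-th coordinate. Put
$$\lambda_j=\mathbb E(u^{(j)})^2,\qquad f_j=d\lambda_j,\qquad H=\operatorname{diag}(f).$$
Then $\tau(H)=1$. The signs of the $u^{(j)}$ are iid uniform and independent of their magnitudes. Moreover, for all $y>0$,
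$$c/\kappa\le f_j\le C,\qquad\mathbb E(u^{(j)})^4\le C\lambda_j^2,\qquad\Pr[(u^{(j)})^2\le y\lambda_j]\le C\sqrt y.\tag{3}$$
These bounds are immediate for signs. For Gaussians, the first two hold because $\|a\|^2\in[\frac12,2]$ outside an event of probability $e^{-cd}$. The third follows by conditioning on the other coordinates.

Let $B$ have $n\le d$ independent copies of $u$ as rows, and let $X$ be deterministic. With probability at least $1-d^{-5}$,
$$\|BXB^T-\tau(HX)I\|\le C\|X\|\sqrt{(n+\log d)/d}.\tag{4}$$
To see this, take $\|X\|=1$ and first use the unnormalized rows. For unit vectors $y,y'$, the quantity $y^TBXB^Ty'$ is a quadratic form in independent subgaussian variables. Its matrix has Frobenius norm $O(d^{-1/2})$ and operator norm $O(1/d)$. The Hanson–Wright inequality [20] bounds the probability of a deviation $s$ by $2e^{-cd\min(s,s^2)}$. Now take a union bound over two $\frac14$-nets. The case $n=1$, $X=I$ controls the normalization of the rows.

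Let $L$ be the strictly lower triangular part of $BB^T$. Split $L$ dyadically into off-diagonal blocks and apply (4) to each dyadic set of rows. With probability at least $1-2nd^{-5}$,
$$\|L\|\le C\big(\sqrt{n/d}+d^{-1/3}\big).\tag{5}$$

**Words.** A *word* $w$ is a finite sequence of sample indices. A *copy* of $w$ is the same pattern on new samples. A *sweep* is a word without repeated indices. To each word we attach the following.

- Its length $T(w)$.
- Its *load* $U(w)=\sum_im_i^2$, where $m_i$ counts the occurrences of $i$.
- The product $G_w$ of its reflections $I-2u_iu_i^T$. We write $G_{<t}$ and $G_{>t}$ for the products before and after position $t$.
- Its response $V_w=\sum_ic_ic_i^T$, where $c_i=2\sum_{t:\,i_t=i}G_{>t}u_i$.
- The doubly stochastic matrix $P_w(l,j)=\mathbb E(G_w)_{lj}^2$.

The $c_i$ are the columns of the matrix $C$ of Section 3.1. Suppose that $w$ and $z$ use disjoint samples, and put $G=G_w$ and $Z=G_z$. The reversed word $\bar w$ acts as $x\mapsto G^T(x-Cb)$. Hence
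$$V_{(w,z)}=ZV_wZ^T+V_z,\qquad V_{(w,z,\bar w)}\succeq G^T(Z-I)V_w(Z-I)^TG.\tag{6}$$
Forward substitution shows that a sweep over the rows of $B$ has product
$$S=I-2B^T(I+2L)^{-1}B.\tag{7}$$

**Sign symmetry.** Flipping one coordinate in all samples conjugates each matrix above by a diagonal sign matrix. So $G_w$, $V_w$ and all matrices built equivariantly from them have diagonal means. It follows that
$$\mathbb E\,G_w\operatorname{diag}(g)G_w^T=\operatorname{diag}(P_wg),\qquad P_{(w,z)}=P_zP_w,\qquad P_{\bar w}=P_w^T.$$

If $P$ is doubly stochastic, symmetric and positive semidefinite, splitting off the constant part of $f$ gives
$$\langle f,Pf\rangle\ge d.\tag{8}$$
The matrix $P_1$ of a single reflection is of this type, because $P_1(j,j)\ge1-C/d$. By (3), it also has $P_1(l,j)\ge c\lambda_l\lambda_j$ for $l\ne j$. Counting paths with at most one jump, a sweep of length $d$ satisfies
$$P(l,j)\ge cf_lf_j/d,\qquad P(j,j)\ge c_1,\tag{9}$$
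for a constant $c_1\in(0,\frac12]$.

## B From response to mixing

**Lemma 2 (Linear response).** *Let $w$ be a word with product $G$, response $V$ and load $U$.*

*(a) For every mode $j$, $\mathbb E\|(G-I)e_j\|^2\le C\lambda_jU$.*

*(b) Let $q\in(0,1]$. If $\mathbb E\operatorname{tr}(HV)\ge qU$ and $\lambda_jU\le cq^3$, then $\mathbb E\|H^{1/2}Ge_j\|^2\ge cq^3\lambda_jU$.*

*Proof.* Write $u_i=\sigma_i\alpha_ie_j+u_i'$, with $\sigma_i=\pm1$, $\alpha_i\ge0$ and $u_i'\perp e_j$. Condition on everything except the signs $\sigma_i$, and put $\delta^2=\sum_i\alpha_i^2m_i^2$. By (3), $\mathbb E\delta^2=\lambda_jU$ and $\mathbb E\delta^4\le C(\lambda_jU)^2$.

*Step 1. Fluctuations.* The $i$-th reflection minus its version with $\sigma_i$ flipped equals
$$-4\sigma_i\alpha_i(e_ju_i'^T+u_i'e_j^T).\tag{10}$$
So this flip changes any partial product $G'$ by at most $4\alpha_im_i$ in norm. The Poincaré inequality on the cube gives
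$$\mathbb E_\sigma\|G'y-\mathbb E_\sigma G'y\|^2\le4\delta^2\tag{11}$$
for every $y$ of norm at most one that does not depend on $\sigma$.

*Step 2. Proof of (a).* Flipping all signs shows that $\mathbb E_\sigma G_{\le t}e_j=\mu_te_j$ for a scalar $\mu_t$. We have $\mu_0=1$ and $|\mu_{t+1}-\mu_t|\le2\delta$, while (11) gives $\mu_t^2\ge1-4\delta^2$. If $\delta\le\frac14$, then $\mu_t$ cannot change sign. Hence
$$\mathbb E_\sigma\|(G_{\le t}-I)e_j\|^2=2(1-\mu_t)\le64\delta^2.\tag{12}$$
This bound is trivial if $\delta>\frac14$. Taking expectations proves (a).

*Step 3. Proof of (b).* Let $G^{(i)}$ denote the product with $\sigma_i$ flipped. Telescoping with (10) gives
$$\mathbb E_\sigma[\sigma_iGe_j]=-2\alpha_i\sum_{t:\,i_t=i}\mathbb E_\sigma\big[G_{>t}(e_ju_i'^T+u_i'e_j^T)G^{(i)}_{<t}e_j\big].$$
Use (12) to replace $G^{(i)}_{<t}e_j$ by $e_j$. Use (11) to remove the expectation from $G_{>t}u_i'$. Finally replace $u_i'$ by $u_i$, using $\alpha_i\le\delta$. The result is
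$$\big\|\mathbb E_\sigma[\sigma_iGe_j]+\alpha_ic_i\big\|_{L^2(\sigma)}\le C\alpha_im_i\delta.$$
Bessel's inequality for the orthonormal family $(\sigma_i)$ now yields
$$\big(\mathbb E\|H^{1/2}Ge_j\|^2\big)^{1/2}\ge\Big(\mathbb E\sum_i\alpha_i^2\|H^{1/2}c_i\|^2\Big)^{1/2}-C\lambda_jU.$$
Since $\|c_i\|\le2m_i$, the last bound in (3) shows that the expectation on the right is at least $y\lambda_j(q-C\sqrt y)U$ for every $y>0$. Choose $y=cq^2$. ∎

Say that a word $v$ *serves mode $j$ at level $\rho$* if
$$P_v(j,j)\ge c_1\qquad\text{and}\qquad P_v(l,j)\ge\rho f_l/d\quad\text{for all }l.$$
By (9), a sweep of length $d$ serves $j$ at level $cf_j$. A word of load $U\ge d$ satisfying the hypotheses of Lemma 2(b), followed by a new such sweep, serves $j$ at level $cq^3\lambda_jU$. Here Lemma 2(a) supplies the diagonal condition.

For $g\in\mathbb R^d$ and a set of modes $J$, put
$$\bar g=\langle f,g\rangle/d,\qquad\|g\|_J^2=\sum_{j\in J}(g_j-\bar g)^2.$$
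This is a seminorm, and $\|g\|_J\le C\|g\|$.

**Lemma 3 (Mixer).** *Given words $v_1,\dots,v_\nu$ and integers $n_0\ge1$ and $n_1,\dots,n_\nu\ge0$, there is a word made of $4n_0n_p$ copies of $v_p$ or $\bar v_p$, for each $p$, with the following properties. Its matrix $P$ is symmetric and positive semidefinite. If every $j\in R$ is served by some $v_p$ at a level $\rho$ with $n_p\rho\ge n_0$, then*
$$\|Pg\|_R^2\le C\nu^2\|g\|^2/n_0\qquad\text{for all }g.$$

*Proof.* Put $K_p=P_{v_p}P_{v_p}^T$, $Q_p=K_p^{n_p}$ and $\Pi=Q_\nu\cdots Q_1$. Concatenate copies so that $P=(\Pi^T\Pi)^{n_0}$.

Let $J_p$ be the set of modes assigned to $v_p$. The quantity $\langle g,(I-K_p)g\rangle$ is the sum over $j$ of the variance of $g$ under $P_{v_p}(\cdot,j)$. So, when $J_p$ is nonempty,
$$\langle g,(I-K_p)g\rangle\ge\sum_{j\in J_p}P_{v_p}(j,j)\sum_lP_{v_p}(l,j)(g_l-g_j)^2\ge c_1\frac{n_0}{n_p}\|g\|_{J_p}^2.$$
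Since $y^{2n}(1-y)\le1/n$ on $[0,1]$, it follows that $\|Q_pg\|_{J_p}^2\le C\|g\|^2/n_0$.

Let $g_0=Pg$ and $g_p=Q_pg_{p-1}$. Because $0\preceq Q_p\preceq I$,
$$\sum_p\|g_p-g_{p-1}\|^2\le\|g_0\|^2-\|\Pi g_0\|^2\le\|g\|^2/n_0.$$
Hence $\|g_0\|_{J_p}\le\|g_p\|_{J_p}+C\|g_p-g_0\|\le C\sqrt{\nu/n_0}\,\|g\|$. Square and sum over $p$. ∎

## C Approximating $-I$

Given a word $\mathfrak m$, a *template of size $N$* is a concatenation of at most $N$ pieces. Each piece is a copy of $\mathfrak m$ or a sweep of length $\lceil d/p\rceil$ with $p\in[N]$, run forwards or backwards. Two pieces either are the same up to reversal or use disjoint samples. The number of templates of size $N$ is bounded in terms of $N$ alone.

**Lemma 4 (Reflector).** *For every $\eta>0$ there is $N=N(\eta,C_0)$ with the following property. Suppose that $d\ge N$ and $U(\mathfrak m)\le d^2/N$, and put $H'=\operatorname{diag}(P_{\mathfrak m}f)$. Then some template of size $N$ has a product $Z$ satisfying*
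$$\sum_{j:\,H'_{jj}\ge1/2}(1+\mathbb EZ_{jj})\le\eta d.$$

*Proof.* Suppose not, and choose a counterexample for each $N$. Below, $\lim$ is the limit along a fixed nonprincipal ultrafilter on the values of $N$.

*Step 1. Setup.* For each $N$, fix countably many independent copies of $\mathfrak m$ and of each sweep. A fixed finite product of these and their inverses defines a sequence of random orthogonal matrices, which we also call a template. Let $\mathcal G$ be the closure of the templates, among sequences of random orthogonal matrices, in the seminorm
$$|X|=\lim\big(\mathbb E\tau(X^TX)\big)^{1/2}.$$
This is a group. Put $\varphi(X)=\lim\mathbb E\tau(H'X)$, so that $\varphi(I)=1$. Let $Q$ project on the modes with $H'_{jj}\ge\frac12$.

It suffices to find $W\in\mathcal G$ with $\lim\mathbb E\tau(Q(I+W))<\eta$. A single template then has the same property, which contradicts the choice of the counterexamples.

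Let $W$ be a template. Let $X$ be $W$ or $(I-WD)^{-1}$, where $D$ is deterministic with norm bounded away from $1$ from below. Let $M$ be the product of a new copy of $\mathfrak m$. Resampling one sample changes $MHM^TX$ by a bounded matrix whose rank is at most a constant times the multiplicity of that sample. By the Efron–Stein inequality, $\tau(MHM^TX)$ has variance $O((U(\mathfrak m)+d)/d^2)\to0$. Its mean is $\mathbb E\tau(H'X)$.

Fix a small $\theta=1/p$. Take $O(\theta d)$ new samples, and let $B$ have the rows $(Mu_i)^T$. By (4), with probability tending to one,
$$BB^T=I+O(\sqrt\theta),\qquad BXB^T=\varphi(X)I+O(\sqrt\theta\,\|X\|).\tag{13}$$
Errors are in operator norm unless stated otherwise. By (5) and (7), the sweep over these samples, conjugated by $M$, is
$$S=I+B^T\big(-2I+O(\sqrt\theta)\big)B.\tag{14}$$

*Step 2. Commutators generate a flow.* Put $\Xi(W)=WH'-H'W^T$. We claim that if $W$ is a template with $\varphi(W)\ne0$, then $e^{t\Xi(W)}\in\mathcal G$ for all real $t$.

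Let $B$ consist of two blocks $B_1,B_2$ of $\lceil\theta d\rceil$ rows each, both rotated by the same $M$. Let $S_1,S_2$ be their conjugated sweeps, and put $H_k=B_k^TB_k$. The commutator $K=S_1S_2S_1^TS_2^T$ satisfies $K-I=(S_1S_2-S_2S_1)S_1^TS_2^T$. By (13) and (14), $BS_1^TS_2^T=-B+O(\sqrt\theta)$. Hence
$$K=I+Y+O(\theta),\qquad Y=B^T\Gamma B,\qquad\Gamma=4\begin{pmatrix}0&-B_1B_2^T\\B_2B_1^T&0\end{pmatrix}=O(\sqrt\theta).$$

Put $K'=WKW^T$ and $E=KK'K^TK'^T$. Then
$$E=I+YWYW^T-WYW^TY+O(\theta^{3/2}).$$
By (13), both $YWY$ and $YW^TY$ equal $-\varphi(W)\Omega+O(\theta^{3/2})$, where
$$\Omega=-B^T\Gamma^2B=16(H_1H_2H_1+H_2H_1H_2).$$
Therefore
$$E=I+\varphi(W)(W\Omega-\Omega W^T)+O(\theta^{3/2}).$$
The error has rank $O(\theta d)$. It is thus $O(\theta^{5/2})$ in the seminorm $|X|_1=\lim\mathbb E\tau\big((X^TX)^{1/2}\big)$.

Before rotation by $M$, and with $n=\lceil\theta d\rceil$, we have
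$$\mathbb E[H_1H_2H_1]=\frac{n^2}{d}\,\mathbb E\big[(u^THu)uu^T\big]+\frac{n^2(n-1)}{d^3}H^3.$$
By (4), $u^THu$ concentrates at $\tau(H^2)\ge1$. Put $\chi=32\lim\tau(H^2)$. Conditioning on the samples of $W$, we get
$$\big|\,\mathbb E[E\mid W]-I-\chi\theta^2\varphi(W)\Xi(W)\,\big|_1=O(\theta^{5/2}).$$
The exceptional events do not contribute. Indeed, $E$ is orthogonal, while $\Omega$ is bounded outside an event of probability $d^{-5}$ and is always $O(d^3)$.

Let $t$ have the sign of $\varphi(W)$. Multiply $\lfloor t/(\chi\theta^2\varphi(W))\rfloor$ versions of $E$ that share $W$ and are otherwise independent, and call the product $E_*$. Telescoping the product of conditional means, which are contractions, gives $|\mathbb E[E_*\mid W]-e^{t\Xi(W)}|_1=O(\sqrt\theta)$. Both $E_*$ and $e^{t\Xi(W)}$ are orthogonal, so
$$|E_*-e^{t\Xi(W)}|^2=2-2\lim\mathbb E\tau\big(e^{-t\Xi(W)}\,\mathbb E[E_*\mid W]\big)=O(\sqrt\theta).$$
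Letting $\theta\to0$ proves the claim for this sign of $t$. Taking inverses gives the other sign.

*Step 3. The Riccati equation.* Let $\mathcal G^\circ$ be the closure of $\{W\in\mathcal G:\varphi(W)\ne0\}$. By continuity, Step 2 holds for every $W\in\mathcal G^\circ$.

Take $W\in\mathcal G^\circ$, and $W'\in\mathcal G$ with $\varphi(W')\ne0$. The function $t\mapsto\varphi(e^{t\Xi(W)}W')$ is entire and not identically zero, so its zeros are isolated. It follows that multiplication by $e^{t\Xi(W)}$ preserves $\mathcal G^\circ$.

In particular, the Euler scheme $W\mapsto e^{\delta\Xi(W)}W$ stays in $\mathcal G^\circ$. As $\delta\to0$, it converges in operator norm, uniformly in $N$, to the solution of $\dot W=\Xi(W)W=WH'W-H'$. Differentiation verifies that this solution is
$$W_t=\big(\cosh(tH')W_0-\sinh(tH')\big)\big(\cosh(tH')-\sinh(tH')W_0\big)^{-1}.\tag{15}$$
Thus $W_t\in\mathcal G^\circ$ whenever $W_0\in\mathcal G^\circ$.

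*Step 4. The initial condition.* Fix $t>0$ and put $D=\tanh(tH')$. For a template $W$, define
$$F(W)=2(I-WD)^{-1}-I,\qquad\Psi(W)=\lim\tfrac1d\,\mathbb E\log\det(I-WD).$$
Since $\|D\|\le\tanh(Ct)<1$, the function $\Psi$ is bounded, and the symmetric part of $F(W)$ is bounded below by a positive constant. Both bounds depend on $t$.

Let $S$ be a new conjugated sweep of length $\lceil\theta d\rceil$. The matrix determinant lemma, together with (13) and (14), gives
$$\Psi(SW)-\Psi(W)=\theta\big(\log\varphi(F(W))+O_t(\sqrt\theta)\big).$$
Fix $\theta$ small, start from $I$, and multiply repeatedly by such sweeps. Because $\Psi$ is bounded, we reach a template $W_0$ with $\varphi(F(W_0))\le2$.

Each factor has the diagonal mean $\mathbb E\,M(I-2H/d)^{\lceil\theta d\rceil}M^T\succeq cI$. The factors are independent, so $\varphi(W_0)>0$. Hence $W_0\in\mathcal G^\circ$.

*Step 5. Conclusion.* Let $F_j=F(W_0)_{jj}\ge0$, and consider a mode with $D_{jj}>0$. The Neumann series gives
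$$[(I-DW_0)^{-1}]_{jj}=\frac{F_j+1}{2},\qquad[W_0(I-DW_0)^{-1}]_{jj}=\frac{F_j-1}{2D_{jj}}.$$
By (15),
$$(I+W_t)_{jj}=(1-D_{jj})\big[(I+W_0)(I-DW_0)^{-1}\big]_{jj}\le(D_{jj}^{-1}-1)F_j.$$
Sum over the modes with $H'_{jj}\ge\frac12$ and use $\varphi(F(W_0))\le2$. This gives
$$\lim\mathbb E\tau\big(Q(I+W_t)\big)\le4\big(\coth(t/2)-1\big),$$
which is less than $\eta$ for large $t$. ∎

## D The recursion over scales

Fix a small $\eta>0$, and put $\ell=\log_2\kappa$ and $h=\lceil\eta\ell\rceil$. We take $\kappa$ large in terms of $\eta$, $\varepsilon$ and $C_0$, with $\kappa\le d^{1-2\varepsilon}$. The constants $c,C$ do not depend on $\eta$.

**Proposition 1.** *There is a list of at most $\kappa^{C\eta\log(1/\eta)}$ words, not depending on $\Sigma$, each of length at most $d\kappa^{1/2+C\eta}$ and load at most $3d\kappa$, with the following property. Under Assumption 1, every mode is served by a word of the list at level $\kappa^{-C\eta}$. Each word is a concatenation of sweeps with lengths between $d/N$ and $d$, where $N=N(\eta,C_0)$.*

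*Proof.* We first fix the design. We build words $w_0,w_1,\dots$ with lengths $T_k$, loads $U_k$ and products $G_k$. Along with them we build numbers $A_k$ and $s_k\in[s/2,s]$, and sign-equivariant random matrices $0\preceq\Theta_k\preceq I$ that are functions of the samples of $w_k$. They will satisfy
$$V_{w_k}\succeq A_k\Theta_k,\qquad\mathbb E\tau(\Theta_k)\ge s_k,\qquad\mathbb E(\Theta_k)_{jj}\le C(k+1)^2\lambda_jU_k.\tag{16}$$
Here $s>0$ depends only on $C_0$ and is small enough that $s\max_jf_j\le1/25$. Each move will multiply both $T_k$ and $U_k$ by a factor in $[2,8]$. The accumulated loss of efficiency is
$$\Delta_k=\log_2\frac{U_k}{dA_k},$$
and it will be nondecreasing.

*Step 1. Initialization.* Let $w_0$ be a sweep of length $d$, with response $V$. Then $\tau(V)=4$. For $i<i'$, the vector $u_i$ is independent of the later samples, so $\mathbb E(c_i\cdot c_{i'})^2\le C/d$. Hence $\mathbb E\tau(V^2)\le C$. The same independence and Lemma 2(a) give $\mathbb EV_{jj}\le Cd\lambda_j$.

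Take $A_0=1$ and $\Theta_0=\min(V,I)$. For $\alpha\in(0,1]$ and $y\ge0$ we have $\min(y,1)\ge\alpha y-\alpha^2y^2/4$. So (16) holds with $s_0=s$ if $s$ is small enough.

*Step 2. Classification of modes.* Let $k_j$ be the first $k$ with $\lambda_jU_k\ge2^{-h}$. At time $k$, mode $j$ is

- *far* if $k<k_j$;
- *resolved* if $k_j+6(\Delta_{k_j}+h)\le h\lfloor k/h\rfloor$;
- *pending* otherwise.

Let $R_k$ be the set of resolved modes and $\omega_k$ the fraction of pending modes. Call $k$ *light* if $\omega_k\le s/100$. We stop at $k_*=\max_jk_j$. By (3), $U_{k_*}\le d\kappa$ and $k_*\le\ell$.

By (16) and Lemma 2(a), every far mode satisfies
$$\mathbb E(\Theta_k)_{jj}\le\eta,\qquad\mathbb E(G_k^T\Theta_kG_k)_{jj}\le\eta.\tag{17}$$
We take $\eta\le s/100$. At a light time, (17) and $\mathbb E\tau(\Theta_k)\ge s/2$ force $R_k\ne\emptyset$, so $k\ge6h$.

*Step 3. Mixers and probes.* At each multiple $k$ of $h$ we build a mixer $\mathfrak m$, which is used until the next multiple. We show inductively that
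$$U(\mathfrak m)\le2^{-h}U_k,\qquad T(\mathfrak m)\le2^{-h}T_k,\qquad\|P_{\mathfrak m}g\|_{R_k}^2\le C\ell^22^{-h}\|g\|^2.\tag{18}$$
By (8) and (18), $(P_{\mathfrak m}f)_j\ge\frac12$ for all but $\eta d/2$ resolved modes.

At a light time $k$, the *probe* $v_k$ is $w_k$, followed by a copy of the current mixer and then by a new sweep of length $d$. A sweep of length $d$ alone also counts as a probe. By (6), (16) and (17),
$$\mathbb E\operatorname{tr}\big(HV_{(w_k,\mathfrak m)}\big)\ge A_k\sum_j(P_{\mathfrak m}f)_j\,\mathbb E(\Theta_k)_{jj}\ge\frac{sdA_k}{8}=\frac s8\,2^{-\Delta_k}U_k.$$
Lemma 2 then gives the following, for any $\Delta\ge\Delta_k$:
$$\text{if }\lambda_jU_k\le c\,2^{-3\Delta},\text{ then }v_k\text{ serves }j\text{ at level }c\,2^{-3\Delta}\lambda_jU_k.\tag{19}$$

We now assign a probe to each mode $j$. Put $\Delta=\Delta_{k_j}$. Let $k'$ be the last index before $k_j$ that satisfies the hypothesis of (19), or $k'=0$ if there is none. In both cases $\lambda_jU_{k'}\ge c\,2^{-3\Delta-h}$.

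Let $k''$ be the last light time not exceeding $k'$, and take $v=v_{k''}$. If there is no such time, take $k''=0$ and let $v$ be the sweep. By (19) or (9), $v$ serves $j$ at a level
$$\rho_j\ge c\,2^{-6\Delta-h}\,U_{k''}/U_{k'}.\tag{20}$$
Moves at times that are not light will exactly double both the length and the load. So $T_{k''}/T_{k'}\le CU_{k''}/U_{k'}$, and therefore
$$\max\Big\{\frac{U(v)}{U_{k_j}},\frac{T(v)}{T_{k_j}}\Big\}\le C\,2^{6\Delta+h}\rho_j.\tag{21}$$

To build the mixer at time $k$, apply Lemma 3 to the sweep and all earlier probes, with
$$n_0=2^h,\qquad n_v=\Big\lfloor2^{-3h}\min\Big\{\frac{U_k}{U(v)},\frac{T_k}{T(v)}\Big\}\Big\rfloor.$$
There are at most $\ell+1$ probes, so the two cost bounds in (18) hold. If $j$ is resolved, the length and the load have grown by at least $2^{6(\Delta+h)}$ since time $k_j$. Then (21) gives $n_v\rho_j\ge2^h$ for its probe. Lemma 3 proves the last bound in (18).

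Since $U(\mathfrak m)\le d\kappa\le d^2/N$, Lemma 4 supplies one reflector $z$ for each mixer. At light times it satisfies
$$U(z)\le\eta U_k,\qquad T(z)\le\eta T_k,\qquad\sum_{j\in R_k}(1+\mathbb EZ_{jj})\le2\eta d.\tag{22}$$
The cost bounds follow from $U(z)\le N^2\max(U(\mathfrak m),d)$ and $T(z)\le N\max(T(\mathfrak m),d)$.

*Step 4. The three moves.*

**Repetition, if $k$ is not light.** Concatenate two copies of $w_k$, indicated by superscripts. Set
$$\Theta_{k+1}=\tfrac12\big(G^{(2)}\Theta^{(1)}G^{(2)T}+\Theta^{(2)}\big),\qquad A_{k+1}=2A_k,\qquad s_{k+1}=s_k.$$
This leaves $\Delta_k$ unchanged.

**Doubling, if $k$ is light and $s_k\ge3s/4$.** Take $w_{k+1}=(w_k,z,\bar w_k)$, with a new copy of $z$. Set
$$\Theta_{k+1}=\tfrac14G_k^T(Z-I)\Theta_k(Z-I)^TG_k,\qquad A_{k+1}=4A_k.$$
By independence, (17) and (22),
$$\mathbb E\tau(\Theta_{k+1})=\mathbb E\tau(\Theta_k)-\frac1{2d}\sum_j(1+\mathbb EZ_{jj})\,\mathbb E(\Theta_k)_{jj}\ge s_k-\omega_k-2\eta.$$
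Define $s_{k+1}$ to be the right side, which is at least $s/2$. This move increases $\Delta_k$ by at most $\eta$.

**Refresh, if $k$ is light and $s_k<3s/4$.** Scale $\Theta_k$ down so that $\mathbb E\tau(\Theta_k)=s/2$. Concatenate four copies of $w_k$, separated by copies of the mixer. Let $O_i$ be the product of everything after the $i$-th copy, and set
$$\Lambda=\sum_{i=1}^4O_i\Theta^{(i)}O_i^T,\qquad\Theta_{k+1}=\min(\Lambda,I),\qquad A_{k+1}=A_k.$$

Consider a cross term $i<i'$ in $\mathbb E\tau(\Lambda^2)$, and average over the mixer just before copy $i'$. The term equals $\langle x,P_{\mathfrak m}y\rangle/d$. Here $x$ is the diagonal of $\mathbb E\,G_k^T\Theta_kG_k$, and $y$ is the mean diagonal of $\Theta^{(i)}$ transported to the start of that mixer. Both vectors have entries in $[0,1]$ and average $s/2$. Splitting the modes into resolved, pending and far, (17) and (18) bound the term by
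$$\frac{s^2}4\max_jf_j+C\ell\,2^{-h/2}+\omega_k+\eta\le\frac s{25}.$$
So $\mathbb E\tau(\Lambda^2)\le2s+12s/25$. It follows that $\mathbb E\tau(\Theta_{k+1})\ge\mathbb E\tau(\Lambda-\Lambda^2/4)\ge s$, and we set $s_{k+1}=s$. This move increases $\Delta_k$ by at most $3$.

In all three cases, (6) gives the first bound in (16). For the last bound, put
$$y_k=\big(\mathbb E\|\Theta_k^{1/2}e_j\|^2\big/(\lambda_jU_k)\big)^{1/2}.$$
Lemma 2(a) and the triangle inequality give $y_{k+1}\le y_k+C$ after a repetition or a refresh, and $y_{k+1}\le C$ after a doubling. This closes the induction.

*Step 5. The total loss.* Mode $j$ is pending for at most $8(\Delta_{k_j}+h)$ moves. Hence
$$\sum_{k'<k}\omega_{k'}\le\frac8d\sum_{j:\,k_j<k}(\Delta_{k_j}+h).\tag{23}$$
Each refresh is preceded by a loss of at least $s/4$ in $s_k$. So the number of refreshes before time $k$ is at most $\frac4s\sum_{k'<k}(\omega_{k'}+2\eta)$. Since $\eta k\le h$, we obtain
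$$\Delta_k+h\le Ch+\frac Cd\sum_{j:\,k_j<k}(\Delta_{k_j}+h).$$
Order the modes by $k_j$ and apply the discrete Gronwall inequality. This gives
$$\Delta_k+h\le Ch\,(1+C/d)^d\le C'h.$$

By (23), $\sum_k\omega_k\le Ch$. Thus there are at most $Ch$ repetitions and refreshes in total. Each doubling multiplies the load by at least $4$, so there are at most $\ell/2$ doublings. Consequently
$$T_{k_*}\le d\,(2+\eta)^{\ell/2}\,8^{Ch}\le d\kappa^{1/2+C\eta}.$$
In (20) we now have $U_{k'}/U_{k''}\le2^{Ch}$, so $\rho_j\ge\kappa^{-C\eta}$.

*Step 6. Removing the dependence on $\Sigma$.* A probe is determined by the sequence of moves that precedes it and by at most $1+1/\eta$ templates of size $N$. There are at most $\ell$ moves, and at most $Ch$ of them are not doublings. So, over all designs obeying Assumption 1, the construction produces at most $\kappa^{C\eta\log(1/\eta)}$ different probes. These probes form the list. ∎

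## E Proof of Theorem 1

Put $T_*=d\lceil1/\xi\rceil$. Choose $\eta$ so small that every exponent $C\eta$ and $C\eta\log(1/\eta)$ in Proposition 1 is at most $\varepsilon/8$. Then every word of the list has length at most $T_*$.

**The order.** The order consists of independent rounds of length $2T_*$. In each round, choose a word of the list uniformly at random, run a copy of it, and fill the remaining steps with fresh samples.

Translate so that $\beta=0$, and write $u_t$ for the normalized row used at step $t$.

*Step 1. Exact reflections produce large residuals.* Start a round at $e_j$, and suppose the chosen word $v$ serves $j$ at level $\rho=\kappa^{-\varepsilon/8}$. Let $x_t^0$ be the trajectory under exact reflections, and put $r_t^0=u_t\cdot x_{t-1}^0$. At a fresh step $t$ that follows $v$ and $p$ other fresh steps, (8) gives
$$\mathbb E(r_t^0)^2=\frac1d\big\langle f,P_1^pP_ve_j\big\rangle\ge\frac\rho{d^2}\langle f,P_1^pf\rangle\ge\frac\rho d.$$
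There are at least $T_*$ such steps, so
$$\mathbb E\|r^0\|^2\ge\rho T_*/d.\tag{24}$$

*Step 2. Weak damping removes this energy.* We use a discrete version of Haraux's comparison between damped and undamped motion [21]. Let $\mathcal E$ be the row-length event for the round. On $\mathcal E$, the numbers $\xi_t=2-\gamma\|a_{i_t}\|^2$ lie in $[\xi/2,3\xi/2]$. With $r_t=u_t\cdot x_{t-1}$, the update (1) reads
$$x_t=(I-2u_tu_t^T)x_{t-1}+g_tu_t,\qquad g_t=\xi_tr_t.$$
It satisfies the energy identity
$$\|x_t\|^2=\|x_{t-1}\|^2-\xi_t(2-\xi_t)r_t^2.\tag{25}$$

Cut the round into $J\le CNT_*/d$ sweeps, each of length at most a small constant times $d$. By (4) and (5), all of them satisfy $\|B\|\le2$ and $\|L\|\le\frac14$, except on an event of probability $O(d^{-3})$.

Consider one such sweep, started at $x$, and let $r'$ and $g'$ be the corresponding parts of $r$ and $g$. Its residuals and endpoint are
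$$r'=(I+2L)^{-1}(Bx+Lg'),\qquad x+B^T(g'-2r').$$
By (7), the endpoint differs from $Sx$ by at most $C\|g'\|$. Hence $\|x_t-x_t^0\|\le C\sqrt J\,\|g\|$ at the end of every sweep. Summing the squared differences of the residuals over the sweeps gives
$$\|r-r^0\|\le CJ\|g\|\le CJ\xi\|r\|\le CN\|r\|.$$
By (25), the round therefore removes at least $cN^{-2}\xi\|r^0\|^2$ from $\|x\|^2$.

We always have $\|r^0\|^2\le2T_*$. So the exceptional events, including $\mathcal E^c$, cost at most half of the bound (24). Since $\xi T_*\ge d$,
$$\mathbb E\big[\|x_{2T_*}\|^2\mathbf 1_{\mathcal E}\big]\le1-cN^{-2}\rho.$$

*Step 3. Iteration.* A word serving $j$ is chosen with probability at least $\kappa^{-\varepsilon/8}$. Every other word is non-expansive on $\mathcal E$. By sign symmetry, the quadratic form $x_0\mapsto\mathbb E[\|x_{2T_*}\|^2\mathbf 1_{\mathcal E}]$ is diagonal. So for every $x_0$ and all large $\kappa$,
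$$\mathbb E\big[\|x_{2T_*}\|^2\mathbf 1_{\mathcal E}\big]\le\big(1-cN^{-2}\kappa^{-\varepsilon/4}\big)\|x_0\|^2\le\big(1-4\kappa^{-\varepsilon/2}\big)\|x_0\|^2.$$
The rounds are independent, an incomplete round is non-expansive on $\mathcal E_T$, and $2T_*\le4d\kappa^{(1+\varepsilon)/2}$. Iterating gives the bound of Theorem 1.

Finally, $\xi^2d\ge d^{\varepsilon}$. The estimate on $\Pr[\mathcal E_T^c]$ in the Gaussian design therefore follows from the Hanson–Wright inequality and a union bound. ∎
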